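# On the Instability of Univariate Bayesian Quadrature at Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the size of the Bayesian quadrature weights at $n$ independent random points on an interval. We assume that the RKHS of the kernel is norm-equivalent to the Sobolev space of order $\rho+1/2$ (e.g., a Matérn kernel of smoothness $\rho$), that the integration measure has a bounded density, and that the sampling density is bounded above and away from zero. First, we show that the sum of absolute weights is bounded in probability if and only if $\rho<1$. For $\rho\ge1$ its exact order is $(\log n)^{\lfloor\rho\rfloor}$, or $(\log n)^{\rho-1}\log\log n$ if $\rho$ is an integer, and its mean is infinite for all large $n$. Secondly, for $\rho\geq1$ we find the exact order of the largest weight, which does not tend to zero if $\rho>1$ and diverges if $\rho\ge2$. Finally, for $\rho\ge1$ the quadrature estimates of a generic continuous integrand are almost surely unbounded.

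## 1 Introduction

*Bayesian quadrature* estimates an integral $I_\nu(f)=\int_\Omega f\,\mathrm d\nu$ by placing a Gaussian process prior with covariance kernel $k$ on $f$ and conditioning on its values at $X_n=\{x_1,\dots,x_n\}$. The estimate and its *stability constant* are

$$I_{X_n}(f)=\sum_{i=1}^n w_if(x_i),\qquad \Lambda_n=\sum_{i=1}^n|w_i|,$$

where the weights depend on $k$, $\nu$ and $X_n$. The points are often drawn at random, in which case the method is called Bayesian Monte Carlo [3, 18]. Ordinary Monte Carlo has $\Lambda_n=1$. *How much stability is lost when its equal weights are replaced by the Bayesian ones?*

Let $\Omega=[0,1]$ and let $k$ be a Matérn kernel of smoothness $\rho$. Building on [6], Karvonen, Kanagawa and Särkkä [12, Section 4.3] bounded $\Lambda_n$ in terms of the fill distance and the separation radius. For random points their bound is of order $(n\log n)^{\rho+1/2}$. Their experiment with $\rho=3/2$ showed large values tied to poorly separated points, but no general growth with $n$ [12, Section 4.5]. This leaves open whether the bound can be improved to a constant.

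We show that for $\rho\ge1$ it cannot, and we find the best possible replacement. Under Assumption 1 below, the exact orders in probability are as follows.

| smoothness | $\Lambda_n$ | $\max_i\lvert w_i\rvert$ and $(\sum_i w_i^2)^{1/2}$ |
|---|---|---|
| $\rho=1$ | $\log\log n$ | $1/\log n$ |
| $\rho>1$, not an integer | $(\log n)^{\lfloor\rho\rfloor}$ | $(\log n)^{\lfloor\rho\rfloor-1}$ |
| $\rho=2,3,\dots$ | $(\log n)^{\rho-1}\log\log n$ | $(\log n)^{\rho-2}\log\log n$ |

For $\rho<1$ the stability constant is of order one. In the experiment of [12], therefore, $\Lambda_n$ grows like $\log n$ and has infinite mean. Independent evaluation errors of unit variance add $\sum_iw_i^2$ to the mean-square error. They are thus not averaged out when $\rho=3/2$, and they are amplified without bound when $\rho=5/2$.

Most earlier work on random points concerns the worst-case error in the RKHS [2, 3], for which Krieg and Sonnleitner [14] proved the optimal rate. Stability is known for regularised or positive weights [1, 16], and for certain Sobolev kernels at quasi-uniform points [8, 9]. The inconsistency results for kernel interpolation of noisy data [4, 17] bound a norm of the error from below, which gives no lower bound on its integral. Heavy tails caused by close pairs of points were found for univariate ReLU interpolation in [10]. We know of no earlier proof that $\Lambda_n$ diverges at random points for a Matérn kernel.

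Section 2 contains local estimates. Section 3 studies clusters of $\lfloor\rho\rfloor+1$ points, which the rule uses to form a divided difference. The main difficulty is to show that the coefficient of this difference is not negligible, although the kernel is known only up to norm-equivalence. Section 4 counts the clusters and proves the main results, Theorems 10 and 11.

## 2 Bayesian quadrature at random points

This section fixes the setting and collects estimates for functions that vanish at the design points.

### 2.1 Setting and notation

The following is assumed throughout.

**Assumption 1.** The domain is $\Omega=[0,1]$, and

1. the RKHS $\mathcal H(k)$, with norm $\|\cdot\|$, is norm-equivalent to $H^r(\Omega)$, where $r=\rho+1/2$ and $\rho>0$;
2. $\nu$ is a probability measure with a bounded density;
3. $x_1,x_2,\dots$ are independent, with a common density that is bounded above and away from zero.

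The kernel need not be stationary. We put $m=\lfloor\rho\rfloor$ and $h=1/n$, and take $n$ large. Constants in $\lesssim$ and $\asymp$ may depend on $k$, $\nu$, the sampling density and fixed exponents. We write $\xi_n\asymp_{\mathbb P}a_n$ if both $\xi_n/a_n$ and $a_n/\xi_n$ are bounded in probability.

For a finite set $Y\subset\Omega$, let $\mathcal H_Y$ be the subspace of functions that vanish on $Y$. Its reproducing kernel $k_Y$ is the posterior covariance. Let $e_Y$ be the projection onto $\mathcal H_Y$ of the kernel mean $k_\nu=\int k(\cdot,x)\,\mathrm d\nu(x)$. The weights are the coefficients of $k_\nu-e_Y$ in the basis $\{k(\cdot,y)\}_{y\in Y}$, and the posterior variance of the integral is

$$\mathbb V_Y=\|e_Y\|^2=I_\nu(e_Y)=\sup\{I_\nu(f)^2: f\in\mathcal H_Y,\ \|f\|\le1\}.\tag{1}$$

If a set $T$ is added to $Y$, then $e_{Y\cup T}=e_Y-\sum_{x\in T}w_xk_Y(\cdot,x)$. Hence the weights of the new points are

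$$(w_x)_{x\in T}=k_Y(T,T)^{-1}e_Y(T).\tag{2}$$

For a single new point $y$ this gives

$$w_y=\frac{e_Y(y)}{k_Y(y,y)},\qquad w_y^2\,k_Y(y,y)=\mathbb V_Y-\mathbb V_{Y\cup\{y\}}.\tag{3}$$

We measure the size of $e_Y$ near $z\in\Omega$ by

$$\zeta_Y(z)=h^{-r-1/2}\min\{\|f\|: f\in\mathcal H_Y,\ f=e_Y\text{ on }\Omega\cap[z-h,z+h]\}.$$

Since $e_Y-e_{Y\cup T}$ is the smallest element of $\mathcal H_Y$ that agrees with $e_Y$ on $T$,

$$\mathbb V_Y-\mathbb V_{Y\cup T}\le h^{2r+1}\zeta_Y(z)^2\quad\text{if }T\subset[z-h,z+h].\tag{4}$$

### 2.2 Local Sobolev estimates

Following an idea of [14], we use a local radius in place of the fill distance. Let $\tau_Y(z)$ be the smallest $\tau\in\{h,2h,4h,\dots\}$ with $\tau\le1/2$ such that $[z-\tau,z+\tau]$ contains $m+2$ points of $Y$ at mutual distances at least $\tau/(2m+4)$. If there is none, put $\tau_Y(z)=1$.

Identify $f\in\mathcal H(k)$ with its minimal extension in $H^r(\mathbb R)$. Put $\mathcal E_f=f^2+(f^{(r)})^2$ if $r$ is an integer, and otherwise

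$$\mathcal E_f(x)=f(x)^2+\int_{\mathbb R}\frac{|f^{(j)}(x)-f^{(j)}(y)|^2}{|x-y|^{1+2(r-j)}}\,\mathrm dy,\qquad j=\lfloor r\rfloor.$$

Then $\int\mathcal E_f\asymp\|f\|^2$. Define $f^*(z)=\sup_{\tau>0}(\tau^{-1}\int_{z-2\tau}^{z+2\tau}\mathcal E_f)^{1/2}$. By the Hardy–Littlewood inequality, $\{f^*>t\}$ has measure $\lesssim\|f\|^2/t^2$. Therefore

$$\|f^*\|_{L^p(\Omega)}\lesssim\|f\|\qquad(1\le p<2).\tag{5}$$

We also use the scaling inequality $\|\phi(\cdot/\tau)\|_{H^r(\mathbb R)}\le\tau^{-\rho}\|\phi\|_{H^r(\mathbb R)}$ for $\tau\le1$.

**Lemma 1.** *Let $f\in\mathcal H_Y$, $z\in\Omega$ and $\tau=\tau_Y(z)$. Then*

$$\|f(z+\tau\,\cdot)\|_{H^r(-2,2)}\lesssim\min\{\tau^rf^*(z),\ \tau^\rho\|f\|\}.$$

*Moreover, some function of norm $\lesssim\tau^{1/2}f^*(z)$ equals $f$ on $\Omega\cap[z-h,z+h]$ and vanishes wherever $f$ does.*

*Proof.* The first claim is immediate if $\tau=1$. Otherwise, the order $r$ seminorm of $f(z+\tau\,\cdot)$ obeys the stated bound by scaling. By the Bramble–Hilbert lemma [7], the $H^r$ distance from this function to some polynomial of degree at most $m+1$ is at most a constant times the seminorm. The values of the polynomial at the $m+2$ separated zeros then obey the same bound, and hence so does its norm.

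For the second claim, multiply $f$ by $\chi((\cdot-z)/\tau)$, where $\chi\in C_c^\infty(-2,2)$ equals one on $[-1,1]$. ∎

**Lemma 2.** *Let $Y$ consist of a fixed number, between $n/2$ and $n$, of independent sample points. Then*

1. $\sup_z\mathbb E[(\tau_Y(z)/h)^p]\lesssim1$ *for every* $p\ge1$;
2. $\mathbb E\|e_Y\|^3\lesssim h^{3r}$;
3. $\mathbb E\int_\Omega(\zeta_Y^p+|h^{-2r}e_Y|^p)\lesssim1$ *for* $1\le p<2$;
4. $\int_\Omega|e_Y|\gtrsim h^{2r}$ *for every realisation of* $Y$.

*Proof.* For $\tau\le1/2$, one of $[z-\tau,z]$ and $[z,z+\tau]$ lies in $\Omega$. Split it into $2m+4$ equal parts. The probability that $Y$ misses one of them is $\lesssim\mathrm e^{-c\tau/h}$, which gives part 1.

Lemma 1 yields

$$|e_Y|\lesssim\tau_Y^re_Y^*,\qquad \zeta_Y\lesssim(\tau_Y/h)^{1/2}h^{-r}e_Y^*.$$

By (1), (5) and Hölder's inequality, $\|e_Y\|^2\lesssim\|\tau_Y^r\|_{L^3}\|e_Y\|$, which gives part 2. Hence $\mathbb E\int(h^{-r}e_Y^*)^{p'}\lesssim1$ for $p<p'<2$. Part 3 follows from part 1 and Hölder's inequality.

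For part 4, convolve the indicator of $\{x\in\mathbb R:\operatorname{dist}(x,Y)>\varepsilon h\}$ with a mollifier of radius $\varepsilon h$. The result $\phi\ge0$ vanishes on $Y$ and equals one outside a set of measure at most $4\varepsilon$. For a small fixed $\varepsilon$ we get $I_\nu(\phi)\ge1/2$ and $\|\phi\|\lesssim h^{-r}$. Now apply (1). ∎

For $0<u\le1$, define

$$L(u)=\begin{cases}1&\text{if $\rho$ is not an integer},\\ \log(\mathrm e/u)&\text{if $\rho$ is an integer}.\end{cases}$$

**Lemma 3.** *Let $j\le m$ and $0<|y_i-y|\le\Delta\le1$ for $i=1,\dots,j$. Suppose that $Y$ has no points in $(y-\Delta,y+\Delta)$ other than the $y_i$. Then*

$$k_Y(y,y)^{1/2}\gtrsim\Delta^{\rho-j}\prod_{i=1}^j|y_i-y|.$$

*If $j=\rho$, the right-hand side may be multiplied by $L(\delta/\Delta)^{1/2}$, where $\delta=\max_i|y_i-y|$.*

*Proof.* We have $k_Y(y,y)^{1/2}\ge|\phi(y)|/\|\phi\|$ for every non-zero $\phi\in\mathcal H_Y$. Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. For $\delta\le u\le\Delta$ (with $\delta=0$ if $j=0$), put

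$$\phi_u(x)=\chi\Big(\frac{x-y}{u}\Big)\prod_{i=1}^j(x-y_i).$$

Scaling gives $\|\phi_\Delta\|\lesssim\Delta^{j-\rho}$, and the first claim follows.

If $j=\rho$, then $|\hat\phi_u(\xi)|\lesssim u^{m+1}(1+u|\xi|)^{-2r-2}$. Hence $|\langle\phi_u,\phi_v\rangle_{H^r(\mathbb R)}|\lesssim(v/u)^{m+1}$ for $v\le u$. Average $\phi_u$ over the $N\asymp L(\delta/\Delta)$ values $u=2^{-i}\Delta\ge\delta$, $i\ge0$. The average has the same value at $y$ and has norm $\lesssim N^{-1/2}$. ∎

## 3 Weights of clustered points

In this section $\rho\ge1$. A *shape* is a vector $s\in[-1,1]^m$ with distinct non-zero entries. We write

$$|s|=\max_j|s_j|,\qquad y+s=(y+s_1,\dots,y+s_m),\qquad \pi(s)=|s_1\cdots s_m|\,L(|s|).$$

The main result of the section is Proposition 5. It shows that, at unit scale, the weight of $y$ in the presence of $y+s$ is often at least of order $1/\pi(s)$.

### 3.1 Divided differences and local problems

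Let $[t_1,\dots,t_j]$ denote the divided difference functional, and put $\partial_sf(y)=[y,y+s_1,\dots,y+s_m]f$. Write $J=[1/4,3/4]$. We need three facts.

- **(D1)** For $j\le m$, the map $(t_1,\dots,t_j)\mapsto[t_1,\dots,t_j]$ is $3/4$-Hölder from $[0,1]^j$ into the dual of $H^r$.
- **(D2)** $|\partial_sf(y)|\lesssim L(|s|)^{1/2}\|f\|_{H^r}$.
- **(D3)** $\|\partial_sf-\partial_{s'}f\|_{L^2(J)}\lesssim\varepsilon^{1/2}\|f\|_{H^r}$ if $|s|,|s'|\le\varepsilon\le1/4$.

The first follows from the Hermite–Genocchi formula and the embedding $H^r\subset C^{m-1,3/4}$. For the others, recall from [5] that

$$m!\,\partial_sf(y)=\int f^{(m)}(y+u)\beta_s(u)\,\mathrm du,$$

where the B-spline $\beta_s$ is a probability density on $[-|s|,|s|]$ bounded by $m/|s|$. Splitting at $|\xi|=1/|s|$ and using Plancherel's theorem gives $\int(1+|\xi|)^{-2(r-m)}|\hat\beta_s(\xi)|^2\,\mathrm d\xi\lesssim L(|s|)$, which proves (D2). Finally, $|\hat\beta_s(\xi)-\hat\beta_{s'}(\xi)|\lesssim(\varepsilon|\xi|)^{1/2}$ and $r\ge m+1/2$, which proves (D3).

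A *local problem* is a pair $(K,g)$ consisting of a kernel on $[0,1]$ and a function in its RKHS. For $A\geq1$, it is *$A$-regular* if this RKHS is $H^r(0,1)$ and

$$A^{-1}\|f\|_{H^r}\le\|f\|_K\le A\|f\|_{H^r}\ \text{ for all }f,\qquad\|g\|_K\le A.$$

We define $K_T$, $g_T$ and the weights as in Section 2.1, with $g$ in the role of the kernel mean. Formulas (2) and (3) remain valid. A point of $T$ may be repeated up to $m$ times, which imposes conditions on derivatives, and $(y)$ denotes $y$ repeated $m$ times. The *gain* of $T$ is

$$G(T)=\|g\|_K^2-\|g_T\|_K^2.$$

Local problems arise as follows. Let $B=[z,z+b]\subset\Omega$ satisfy $b\le h$ and $\operatorname{dist}(B,Y)\ge b$, and set

$$K(u,v)=b^{-2\rho}k_Y(z+bu,z+bv).\tag{6}$$

Then $\|\phi\|_K=b^\rho\min\{\|f\|:f\in\mathcal H_Y,\ f(z+b\,\cdot)=\phi\}$. For every $y\in B$,

$$(b/\tau_Y(y))^\rho\|\phi\|_{H^r}\lesssim\|\phi\|_K\lesssim\|\phi\|_{H^r}.\tag{7}$$

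The upper bound follows by extending $\phi$ with support in $(-1,2)$ and scaling. The lower bound follows from Lemma 1, because magnifying a subinterval increases neither the supremum nor the order $r$ seminorm.

### 3.2 The limit of a shrinking cluster

For $y\in J$ and $|s|\le1/4$, define

$$R_s(y)=\partial_sg_{y+s}(y)=\frac{(-1)^mg_{y+s}(y)}{s_1\cdots s_m}.$$

The last claim of the next lemma is a variant, for multiple points, of the classical formula for the derivative of the variance with respect to a design point; see [15] and [12, Section 3.5].

**Lemma 4.** *There is $C=C(\rho)$ such that, for every $A$-regular problem, some $R\in L^2(J)$ satisfies*

$$\|R\|_{L^2(J)}\le CA^C,\qquad\|R_s-R\|_{L^2(J)}\le CA^C|s|^{1/2}.$$

*Moreover, $|G((a))-G((a'))|\le CA^C\|R\|_{L^1(J)}$ for all $a,a'\in J$.*

*Proof.* In this proof $\lesssim$ also hides powers of $A$, and functionals are identified with their representers.

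For $T=(t_1,\dots,t_m)$, the function $g-g_T$ is the projection of $g$ onto the span of $[t_1,\dots,t_j]$, $j\le m$. The Newton polynomials form a bounded biorthogonal system for these functionals, so their Gram matrix has inverse of norm $\lesssim1$. The coefficients of the projection are therefore $\lesssim1$, and by (D1) the map $T\mapsto g_T\in H^r$ is $3/4$-Hölder. With (D2), this gives

$$|R_s(y)-\partial_sg_{(y)}(y)|\lesssim L(|s|)^{1/2}|s|^{3/4}\lesssim|s|^{1/2}.$$

Let $|s|,|s'|\le\varepsilon$ and $\phi(y,t)=(\partial_s-\partial_{s'})g_{(y)}(t)$. The embedding $H^{2/3}(J)\subset C(J)$ in the first variable gives

$$\phi(t,t)^2\lesssim\int_J\phi(y,t)^2\,\mathrm dy+\iint_{J^2}\frac{|\phi(y,t)-\phi(y',t)|^2}{|y-y'|^{7/3}}\,\mathrm dy\,\mathrm dy'.$$

Integrate over $t\in J$ and use (D3) and the Hölder continuity. The result is $\lesssim\varepsilon$, since $3/2-7/3>-1$. Thus $\|R_s-R_{s'}\|_{L^2(J)}\lesssim\varepsilon^{1/2}$, so $R=\lim_{|s|\to0}R_s$ exists and the rate is as stated. Comparison with one fixed shape bounds $\|R\|_{L^2(J)}$.

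For the last claim, take $s=(u,2u,\dots,mu)$ with $u\ne0$ small, and put $V(y)=\|g_{y+s}\|_K^2$. In the expansion

$$g-g_{y+s}=\sum_{j=1}^m\alpha_j[y+u,\dots,y+ju],$$

replace the last functional by $[y,\dots,y+(m-1)u]$. The new approximant uses only the points $y-u+s$, and its residual is $g_{y+s}+\alpha_m\,m\,u\,[y,\dots,y+mu]$. Hence

$$V(y-u)-V(y)\lesssim|u|\,|R_s(y)|+u^2L(|s|).$$

Integrate between $a$ and $a'$, divide by $|u|$, and let $u\to0$ from either side. The left-hand side tends to each of the two numbers $\pm(G((a))-G((a')))$, which proves the claim. ∎

### 3.3 Non-degeneracy

Lemma 4 does not exclude $R=0$. We overcome this by adding a bounded number of auxiliary points.

**Proposition 5.** *For every $A$ there is $c_0\in(0,1/4]$ with the following property. Let $(K,g)$ be $A$-regular with $\|g\|_\infty\ge1/A$, and let $|s|\le c_0$. Then, for $(y,D)$ in a subset of $[0,1]\times[0,1]^{m(m+1)}$ of measure at least $c_0$, the points $y+s$ lie in $[0,1]$ and the weight of $y$ in the rule on $\{y\}\cup(y+s)\cup D$ has absolute value at least $c_0/\pi(s)$.*

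*Proof.* **Step 1: the gain is not constant.** Suppose that $G((y_1)\cup\dots\cup(y_{m+2}))$ equals the same number $\gamma$ for all $0<y_1<\dots<y_{m+2}<1$. Fix $x\in(0,1)$. Let $S_x$ be the span of the representers of $f\mapsto f^{(j)}(x)$ for $0\le j<\rho$, and let $\Pi_x$ be the projection onto it.

Consider the closed spans of $\{K(\cdot,y):|y-x|<\varepsilon\}$. An element of their intersection defines a distribution in $H^{-r}(\mathbb R)$ supported at $x$, so it lies in $S_x$. Projections onto decreasing subspaces converge strongly to the projection onto their intersection. Moving all the $y_i$ towards $x$ therefore gives $\gamma\le\|\Pi_xg\|_K^2$.

On the other hand, every element of $S_x$ is a norm limit of combinations of divided differences on $m+1$ distinct points near $x$. Thus, for every interior $y\ne x$, the projection of $g$ onto $S_x+\mathbb RK(\cdot,y)$ has squared norm at most $\gamma$. It follows that $g-\Pi_xg$ vanishes at every such $y$, so $g\in S_x$. Since $S_x\cap S_{x'}=\{0\}$ for $x\ne x'$, we obtain $g=0$, a contradiction.

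**Step 2: compactness.** By Step 1, moving one $y_i$ along some interval $[a,a']$ changes the gain. By subdivision, we may assume that the concentric interval $I$ of twice the length lies in $(0,1)$ and avoids the other $y_j$. Split each of the other $m+1$ multiple points into $m$ nearby distinct points. By (D1), this produces $\eta>0$ and a closed box $\mathcal D$ of positive volume, consisting of tuples of distinct points outside $I$, such that

$$|G(D\cup(a))-G(D\cup(a'))|>\eta\quad\text{for all }D\in\mathcal D.\tag{8}$$

Give the pairs $(K,g)$ the topology of uniform convergence of derivatives of order at most $m-1$ in each variable. The pairs allowed in the proposition form a precompact set, by (D1) and the Arzelà–Ascoli theorem. This set is also closed. Indeed, if $K_0$ is the kernel of $H^r(0,1)$, then $A$-regularity means that $A^2K-K_0$, $A^2K_0-K$ and $A^2K-g\otimes g$ are positive semidefinite.

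Condition (8) is open in this topology. Hence finitely many choices of $(a,a',\mathcal D,\eta)$ serve all the pairs, and the constants below depend only on $A$ and $\rho$.

**Step 3: the weight.** Fix $D\in\mathcal D$. Restrict $(K_D,g_D)$ to $I$ and transfer it affinely to $[0,1]$, so that $[a,a']$ becomes $J$. This gives an $A'$-regular problem whose gain corresponds to $T\mapsto G(D\cup T)-G(D)$. By (2), its weights are the ones we wish to estimate.

Apply Lemma 4 to this problem. By (8), $\|R_s\|_{L^1(J)}\gtrsim1$ and $\|R_s\|_{L^2(J)}\lesssim1$ for all small shapes. The Cauchy–Schwarz inequality then shows that $|R_s|\gtrsim1$ on a set of measure $\gtrsim1$.

A function vanishing on $y+s$ satisfies $|f(y)|=|s_1\cdots s_m|\,|\partial_sf(y)|$. By (D2), the conditional variance at $y$ is therefore $\lesssim(s_1\cdots s_m)^2L(|s|)$. Now (3) gives $|w_y|\gtrsim|R_s(y)|/\pi(s)$. Undoing the affine map changes $\pi(s)$ and the measure by bounded factors. ∎

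### 3.4 Integer smoothness

For integer $\rho$, the estimate (D2) loses a logarithm. The next lemma shows that nothing is lost on average. For a shape $\sigma$ with $|\sigma|\le h$, put

$$\mathcal R_\sigma(y)=h^{-r-1/2}\,\partial_\sigma e_{Y\cup(y+\sigma)}(y)$$

if $y+\sigma$ lies in $\Omega$, and $\mathcal R_\sigma(y)=0$ otherwise.

**Lemma 6.** *If $\rho=m$ and $Y$ is as in Lemma 2, then $\mathbb E\int_\Omega|\mathcal R_\sigma|^{3/2}\lesssim1$ uniformly in $\sigma$.*

*Proof.* Project the minimiser defining $\zeta_Y(y)$ onto $\mathcal H_{Y\cup(y+\sigma)}$. The result agrees with $e_{Y\cup(y+\sigma)}$ on $\Omega\cap[y-h,y+h]$. Lemma 1 and (D2), applied at scale $\tau_Y(y)$, give

$$|\mathcal R_\sigma(y)|\lesssim\zeta_Y(y)\,L(|\sigma|/\tau_Y(y))^{1/2}.\tag{9}$$

Let $\delta(y)=\min\{h,\operatorname{dist}(y,Y\cup\{0,1\})\}$. Cover $(0,1)\setminus Y$ by the maximal dyadic intervals $Q$ with $4|Q|\le\min_Q\delta$. These do not overlap, and $\delta\asymp|Q|$ on $Q$.

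The concentric double $B=[z,z+b]$ of $Q$ is admissible in (6). By (7), the local kernel has norm-equivalence constant $A\lesssim(\min_Q\tau_Y/b)^\rho$. The function $g=b^{-m}h^{-r-1/2}e_Y(z+b\,\cdot)$ satisfies $\|g\|_K\le\inf_Q\zeta_Y$. Also, $\mathcal R_\sigma(z+bu)=R_{\sigma/b}(u)$ when $|\sigma|\le b/4$.

Put $\varepsilon=A^{-2C}/4$, with $C$ from Lemma 4. Let $\sigma'=\sigma$ if $|\sigma|\ge\varepsilon b$, and otherwise let $\sigma'$ be any shape with $|\sigma'|=\varepsilon b$. Lemma 4 and homogeneity in $g$ give

$$\int_Q|\mathcal R_\sigma-\mathcal R_{\sigma'}|^{3/2}\lesssim\int_Q\zeta_Y^{3/2}.$$

On $Q$ we have $L(|\sigma'|/\tau_Y)\lesssim L(\delta/\tau_Y)$. Applying (9) to $\sigma'$ and summing over $Q$ yields

$$\int_\Omega|\mathcal R_\sigma|^{3/2}\lesssim\int_\Omega\zeta_Y^{3/2}L(\delta/\tau_Y)^{3/4}.$$

The set $\{\delta<uh\}$ has measure $\lesssim u$. Together with Lemma 2, this bounds $\mathbb E\int L(\delta/\tau_Y)^p$ for every $p$. Hölder's inequality and Lemma 2 complete the proof. ∎

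## 4 Magnitudes of weights and instability

We now determine the tail of a single weight and deduce the main results. For $\rho\ge1$ and large $t$, let

$$\lambda(t)=\begin{cases}(\log t)^{m-1}&\text{if $\rho$ is not an integer},\\ 1/\log t&\text{if }\rho=1,\\ (\log t)^{m-2}\log\log t&\text{if }\rho=2,3,\dots\end{cases}$$

**Lemma 7.** *For fixed $\varepsilon\in(0,1]$, the set $\{s:|s|\le\varepsilon,\ \pi(s)<1/t\}$ has volume $\asymp\lambda(t)/t$ as $t\to\infty$.*

*Proof.* The set $\{a\in[0,1]^j:a_1\cdots a_j<u\}$ has volume $v_j(u)=u\sum_{i<j}\log^i(1/u)/i!$ for $u\le1$, and $v_j(u)=1$ for $u>1$. This settles non-integer $\rho$. The case $\rho=1$ is direct. For integer $\rho\ge2$ the volume is

$$2^mm\int_0^\varepsilon u^{m-1}v_{m-1}\Big(\frac1{tu^mL(u)}\Big)\,\mathrm du.$$

The range $u<t^{-1/m}$ contributes $O(1/t)$. Elsewhere the integrand is $\lesssim(\log t)^{m-2}/(tuL(u))$, and it has this order when $u>t^{-1/(2m)}$. Integration gives the factor $\log\log t$. ∎

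Let $F(t)$ denote this volume for $\varepsilon=1$. Since $F$ is bounded and $\lambda$ is slowly varying, for every $\alpha>1$ we have

$$F(ut)\lesssim u^{-\alpha}F(t),\qquad F(t/u)\lesssim u^{1/2}F(t)\qquad(0<u\le1\le t).\tag{10}$$

### 4.1 Upper bound for a single weight

**Theorem 8.** *If $\rho<1$, then $\mathbb E\Lambda_n\lesssim1$. If $\rho\ge1$, then $\mathbb P(n|w_1|>t)\lesssim\lambda(t)/t$, uniformly for large $n$ and $t$.*

*Proof.* Suppose first that $\rho$ is not an integer. Let $j$ be the number of other points within distance $h$ of $y=x_1$, capped at $m+1$. Write the $j$ nearest ones as $y+hs_1,\dots,y+hs_j$ in order of increasing distance, and let $Y$ be the remaining $n-1-j$ points. By (3), (4) and Lemma 3,

$$n|w_1|\lesssim\frac{\zeta_Y(y)}{\pi_j(s)},\qquad\pi_j(s)=\begin{cases}|s_1\cdots s_j|&\text{if }j\le m,\\ |s_1\cdots s_m|\,|s_{m+1}|^{\rho-m}&\text{if }j=m+1.\end{cases}\tag{11}$$

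Sum over the at most $n^j$ choices of the indices of the neighbours, and drop the requirement that they be the nearest ones. For fixed indices, $(y,s)$ has density $\lesssim h^j$ and is independent of $Y$. If $\rho<1$, Lemma 2 gives $\mathbb E\Lambda_n=\mathbb E|nw_1|\lesssim1+\int_0^1s^{-\rho}\,\mathrm ds$. If $\rho>1$, Lemma 2 and Markov's inequality give

$$\mathbb P(n|w_1|>t)\lesssim\sum_j\int_{[-1,1]^j}\min\{1,(t\pi_j(s))^{-5/4}\}\,\mathrm ds.\tag{12}$$

The term $j=m$ equals $\int_0^1F(tu^{4/5})\,\mathrm du$. The term $j=m+1$ equals $2\int_0^1\int_0^1F(tu^{4/5}v^{\rho-m})\,\mathrm du\,\mathrm dv$. Both are $\lesssim F(t)$ by (10) with $\alpha$ close to one. The terms $j<m$ are at most a constant times the term $j=m$, as one sees by appending coordinates in $[1/2,1]$ to $s$.

If $\rho$ is an integer, cap $j$ at $m$ instead. For $j<m$, inequality (11) is unchanged. For $j=m$, put $\Delta=\min\{h,\operatorname{dist}(y,Y)\}\ge h|s|$. The first formula in (3) and the second part of Lemma 3 give

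$$n|w_1|\lesssim\frac{|\mathcal R_{hs}(y)|}{|s_1\cdots s_m|\,L(h|s|/\Delta)}\le\frac{|\mathcal R_{hs}(y)|\,L(\Delta/h)}{\pi(s)}.$$

Every power of $L(\Delta/h)$ has bounded integral in $y$. By Lemma 6 and Hölder's inequality, the last numerator has bounded moment of order $5/4$. Thus (12) holds with $j\le m$ and $\pi_m=\pi$, and we conclude as before. ∎

### 4.2 Lower bound for the number of large weights

Let $N_n(t)$ be the number of indices $i\le n$ with $n|w_i|>t$, and put $\mu=n\lambda(t)/t$.

**Theorem 9.** *Let $\rho\ge1$.*

1. *Uniformly for large $n$ and $t$, we have $\mathbb EN_n(t)\gtrsim\mu$ and $\mathbb P(N_n(t)\ge1)\gtrsim\min\{1,\mu\}$.*
2. *For every $\eta>0$ there is $c>0$ such that $\mathbb P(N_n(t)\ge c\mu)\ge1-\eta$ whenever $n$, $t$ and $\mu$ are all at least $1/c$.*

*Proof.* Fix $\eta\in(0,1/2)$, on which constants may depend, and put $\kappa=(m+1)^2$.

**Step 1: good cells.** Let $Y$ consist of $n-\kappa$ sample points. By Lemma 2, with probability at least $1-\eta$,

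$$\int_\Omega\big(\zeta_Y^{3/2}+|h^{-2r}e_Y|^{3/2}+\tau_Y/h\big)\le C/\eta.$$

Call such a set $Y$ *typical*. By part 4 of Lemma 2 and Hölder's inequality, there is $a=a(\eta)>0$ such that, for typical $Y$, we have $|e_Y|\ge ah^{2r}$ on a set of measure at least $3a$. On a subset of measure at least $2a$, we also have $\zeta_Y\lesssim1$ and $\tau_Y\lesssim h$.

Divide $\Omega$ into cells of length $b=h/M$, where $M\ge4/a$ is a fixed integer. The cells at distance less than $b$ from $Y$ have total length at most $a$. So cells of total length at least $a$ meet the above subset and are at distance at least $b$ from $Y$. Call these cells *good*.

On a good cell $[z,z+b]$, the kernel (6) and the function $g=b^{-2r}e_Y(z+b\,\cdot)$ form an $A$-regular problem with $\|g\|_\infty\ge1/A$, where $A=A(\eta)$. By (2), the true weights of points added in the cell are $b$ times the local weights. Let $c_0$ be the constant from Proposition 5.

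**Step 2: clusters.** Call a tuple $\boldsymbol x=(y,y+bs,D)\in\Omega^\kappa$ a *cluster* if its entries lie in one cell, $|s|\le c_0$ and $\pi(s)<c_0/(2Mt)$. By Lemma 7, $\kappa$ sample points form a cluster with probability $\asymp n^{-\kappa}\mu$. The expected number $\mu'$ of ordered clusters in $X_n$ therefore satisfies $\mu'\asymp\mu$. The expected number of ordered pairs of clusters that share a point is $\lesssim\mu$, because each additional point has at most $n$ possible indices and must fall in a given cell.

Let $w$ be the weight of $y$ in the rule on $Y\cup\boldsymbol x$. With $\varphi(u)=\min\{1,(u-1)_+\}$, define

$$\psi(\boldsymbol x\mid Y)=\mathbf 1\{Y\text{ misses the cell of }\boldsymbol x\}\,\varphi(n|w|/t).$$

A *random cluster* is a tuple of sample points conditioned to be a cluster. Its density is comparable to the uniform density on the set of clusters. Let $\bar\psi(Y)$ be the mean of $\psi(\boldsymbol x\mid Y)$ over a random cluster. In a good cell, the configurations of Proposition 5 have $n|w|>2t$. Hence there is $p_0\in(0,1]$ such that $\bar\psi(Y)\ge p_0$ for all typical $Y$.

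Let $S$ be the sum of $\psi(\boldsymbol x\mid X_n\setminus\boldsymbol x)$ over the ordered clusters in $X_n$. A cluster that contributes to $S$ consists of all the points in its cell. Consequently

$$S\le\kappa!\,N_n(t),\qquad\mathbb ES\gtrsim\mu,\qquad\mathbb ES^2\lesssim\mu+\mu^2.$$

The Cauchy–Schwarz inequality gives

$$\mathbb P(S>0)\gtrsim\min\{1,\mu\},\tag{13}$$

and part 1 follows.

**Step 3: two clusters hardly interact.** Let $\boldsymbol x$ and $\boldsymbol x'$ be random clusters and let $Y$ consist of $n-2\kappa$ sample points, all three independent. We claim that

$$\mathbb E\,|\psi(\boldsymbol x\mid Y\cup\boldsymbol x')-\psi(\boldsymbol x\mid Y)|\le\varepsilon_n\to0\tag{14}$$

uniformly for large $t\le n^2$. All estimates in this step are uniform in such $t$.

Put $Y'=Y\cup\boldsymbol x\setminus\{y\}$, $P=k_{Y'}(y,y)^{1/2}$ and $v=k_{Y'}(\cdot,y)/P$, so that $\|v\|=1$. Let $\Pi$ be the projection onto the span of $k_{Y'}(\cdot,x)$, $x\in\boldsymbol x'$. By (3), adding $\boldsymbol x'$ changes the weight $w$ of $y$ into

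$$w'=\frac{w-\langle\Pi e_{Y'},\Pi v\rangle/P}{1-\|\Pi v\|^2}.$$

Let $y'$ be the first entry of $\boldsymbol x'$. The second part of Lemma 1 gives $\|\Pi f\|\lesssim\tau_Y(y')^{1/2}f^*(y')$ for $f\in\mathcal H_{Y'}$. The point $y'$ has bounded density and is independent of $(Y,\boldsymbol x)$. Thus (5), Lemma 2 and $\|e_{Y'}\|\le\|e_Y\|$ give

$$\|\Pi v\|=O_{\mathbb P}(h^{1/2}),\qquad\|\Pi e_{Y'}\|=O_{\mathbb P}(h^{r+1/2}).$$

Next, Lemma 3 gives $P\gtrsim\Delta^\rho|s_1\cdots s_m|$, where $\Delta=\min\{b,\operatorname{dist}(y,Y\cup D)\}$ satisfies $h/\Delta=O_{\mathbb P}(1)$. By Lemma 7 and (10), $1/\pi(s)=O_{\mathbb P}(t)$. Since $\pi(s)\le|s_1\cdots s_m|L(|s_1\cdots s_m|)$, it follows that $1/P=O_{\mathbb P}(h^{-\rho}t\log t)$. Therefore

$$\frac{nw'}t=\Big(\frac{nw}t+O_{\mathbb P}(h^{1/2}\log n)\Big)\big(1+O_{\mathbb P}(h)\big).$$

The function $\varphi$ is bounded, Lipschitz and constant on $[2,\infty)$. The two clusters share a cell with probability $O(h)$. This proves (14).

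**Step 4: concentration.** For large $n$, the condition $\mu\ge1$ implies $t\le n^2$. Define $S'$ like $S$, with $\psi$ replaced by $\psi'=\psi-\bar\psi+p_0$. Then $\mathbb ES'=p_0\mu'$.

Given $Y$, the variables $\psi'(\boldsymbol x\mid Y)$ and $\psi'(\boldsymbol x'\mid Y)$ are independent and have mean $p_0$. By (14),

$$\mathbb E\big[\psi'(\boldsymbol x\mid Y\cup\boldsymbol x')\,\psi'(\boldsymbol x'\mid Y\cup\boldsymbol x)\big]=p_0^2+O(\varepsilon_n).$$

Separating disjoint and overlapping pairs of clusters, we obtain $\operatorname{Var}S'\lesssim\mu+\varepsilon_n\mu^2$. For large $n$ and $\mu$, Chebyshev's inequality gives $S'\ge\frac34p_0\mu'$ with probability at least $1-\eta$.

Finally, $S'\le S+p_0U$, where $U$ counts the clusters whose complement in $X_n$ is not typical. Since $\mathbb EU\le\eta\mu'$, we have $U\le\mu'/2$ with probability at least $1-2\eta$. Thus $\kappa!\,N_n(t)\ge p_0\mu'/4$ with probability at least $1-3\eta$. As $\eta$ was arbitrary, part 2 follows. ∎

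### 4.3 The stability constant

**Theorem 10.** *Suppose that Assumption 1 holds. Then*

$$\Lambda_n\asymp_{\mathbb P}\begin{cases}1&\text{if }\rho<1,\\ (\log n)^{\lfloor\rho\rfloor}&\text{if $\rho>1$ is not an integer},\\ (\log n)^{\rho-1}\log\log n&\text{if $\rho$ is an integer}.\end{cases}$$

*If $\rho\ge1$, then moreover $\mathbb E\Lambda_n=\infty$ for all large $n$, and*

$$\max_i|w_i|\asymp_{\mathbb P}\lambda(n),\qquad\Big(\sum_{i=1}^nw_i^2\Big)^{1/2}\asymp_{\mathbb P}\lambda(n).$$

*Proof.* Constant functions lie in $\mathcal H(k)$, so Lemma 2 shows that $\sum_iw_i\to1$ in probability. With Theorem 8, this settles the case $\rho<1$.

Let $\rho\ge1$, and let $a_n$ be the claimed order. For fixed large $t_0$ and $\beta>0$,

$$\Lambda_n=\frac1n\int_0^\infty N_n(t)\,\mathrm dt,\qquad\int_{t_0}^{n^\beta}\frac{\lambda(t)}t\,\mathrm dt\asymp a_n.$$

By Theorem 8, $N_n(n^2)=0$ with probability tending to one, and the range $t\le n^2$ contributes $\lesssim a_n$ to $\Lambda_n$ in expectation. This gives the upper bound.

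For the lower bound, fix $\eta$ and take $c$ from part 2 of Theorem 9. Equip $[t_0,\sqrt n]$, where $t_0\geq 1/c$, with the measure $\lambda(t)\,\mathrm dt/t$. The set on which $N_n(t)<cn\lambda(t)/t$ has expected relative measure at most $\eta$. With probability at least $1-2\eta$ its relative measure is at most $1/2$, and then $\Lambda_n\gtrsim ca_n$. Part 1 of Theorem 9 gives $\mathbb E\Lambda_n\gtrsim\int_{t_0}^\infty\lambda(t)\,\mathrm dt/t=\infty$.

For the last claims, take $t=un\lambda(n)$ with $u$ fixed, so that $\mu\to1/u$. Theorem 8 with large $u$ and Theorem 9 with small $u$ give the order of $\max_i|w_i|$. Theorem 8 also gives

$$\mathbb E\sum_{i=1}^n\min\{|w_i|,t/n\}^2=\frac2n\int_0^tv\,\mathbb P(n|w_1|>v)\,\mathrm dv\lesssim\frac{t\lambda(t)}n\sim u\lambda(n)^2.$$

Together with the order of the maximum, this determines the order of the sum of squares. ∎

**Remark.** Since $\sum_iw_i\to1$, the negative weights account for asymptotically one half of $\Lambda_n$ when $\rho\ge1$. In this case also $\mathbb E\sum_iw_i^2=\infty$ for large $n$. The guarantees of [11] for misspecified integrands at random points require this expectation to decay, so they do not apply to these weights.

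### 4.4 Divergence for continuous integrands

Ordinary Monte Carlo converges almost surely for every integrable function. The Bayesian weights can destroy this property even for a fixed continuous integrand.

**Theorem 11.** *Suppose that Assumption 1 holds.*

1. *If $\rho<1$, then $\mathbb E|I_{X_n}(f)-I_\nu(f)|\to0$ for every $f\in C[0,1]$.*
2. *If $\rho\ge1$, then $\limsup_n|I_{X_n}(f)|=\infty$ almost surely for every $f$ outside a meagre subset of $C[0,1]$.*
3. *If $\rho\ge2$, then $I_{X_n}(f)$ is not bounded in probability for any $f$ outside a meagre subset of $C[0,1]$.*

*Proof.* Part 1 follows by approximating $f$ uniformly by polynomials and using Theorem 8 and Lemma 2.

Let $\rho\ge1$ and $W_n=\max_{i\le n}|w_i|$. We first show that $\sup_nW_n=\infty$ almost surely. By the Hewitt–Savage zero–one law, it suffices to show for each $u\ge1$ that $W_n>u$ infinitely often with positive probability. If $\rho>1$, this follows from (13) with $t=un$, since then $\mu$ is bounded away from zero.

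If $\rho=1$, let $A_j$ be the event $\{S>0\}$ for $n=2^j$ and $t=un$. By (13), $\mathbb P(A_j)\gtrsim1/j$. On $A_j$ we have $W_n>u$, and two of the first $2^j$ points are within distance $C4^{-j}/j$. Distinguishing whether the close pairs for $A_i$ and $A_j$ coincide, we get

$$\mathbb P(A_i\cap A_j)\lesssim\frac1{ij}+\frac{4^{i-j}}j\qquad(i\le j).$$

Since $\sum_j\mathbb P(A_j)=\infty$, the Kochen–Stone inequality [13] gives

$$\mathbb P(A_j\text{ infinitely often})\ge\limsup_{N\to\infty}\frac{(\sum_{j\le N}\mathbb P(A_j))^2}{\sum_{i,j\le N}\mathbb P(A_i\cap A_j)}>0.$$

We now combine Baire's theorem with random signs, in the manner of [19]. By Fatou's lemma, the sets

$$E_u=\{f\in C[0,1]:\mathbb P(\sup_n|I_{X_n}(f)|>u)\le1/8\}$$

are closed. Suppose that one of them contains a ball. Subtracting its centre and scaling, we find $u'$ such that

$$\mathbb P(\sup_n|I_{X_n}(f)|>u')\le1/4\quad\text{whenever }\|f\|_\infty\le1.\tag{15}$$

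Choose $N$ with $\mathbb P(\max_{n\le N}W_n>u')>0.9$. Choose finitely many disjoint closed intervals such that, with probability above $0.9$, the points $x_1,\dots,x_N$ fall in $N$ different ones. Let $f$ be a random continuous function, independent of the points and bounded by one, that equals independent uniform signs on these intervals.

On the intersection of the two events, some rule with $n\le N$ has a weight exceeding $u'$ in absolute value. Reversing the corresponding sign changes $I_{X_n}(f)$ by more than $2u'$. So $|I_{X_n}(f)|>u'$ with conditional probability at least $1/2$. The overall probability is at least $0.4$, which contradicts (15).

Thus $\bigcup_{u\in\mathbb N}E_u$ is meagre. For $f$ outside it, the estimates are unbounded with probability at least $1/8$, and hence almost surely by the zero–one law. This proves part 2.

For $\rho\ge2$, Theorem 10 shows that $W_n\to\infty$ in probability. The same argument, applied to the sets $\{f:\sup_n\mathbb P(|I_{X_n}(f)|>u)\le1/8\}$ and a single large $n$, proves part 3. ∎

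Two questions about continuous integrands are not decided by Theorem 11: almost sure convergence when $\rho<1$, and convergence in probability when $1\le\rho<2$. We have also determined only the order of $\Lambda_n$. Whether the normalised stability constant has a limit for Matérn kernels is left open.
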